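\documentclass[11pt,runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\textbf{Keywords:}\enspace\ignorespaces#1}

\begin{document}

\mainmatter

\title{Efficient Reconstruction of a Threshold Graph from a Small Part of Its Characteristic Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reconstruction of a Threshold Graph}
\institute{}

\maketitle

\begin{abstract}
No two non-isomorphic threshold graphs have the same characteristic polynomial. We ask how much of the polynomial is needed to identify a graph among the threshold graphs with $n$ vertices. We show that at most $\sqrt{8n}+4$ leading coefficients are needed, and that the graph can be computed from them with $O(n\log^2 n)$ arithmetic operations and comparisons. For fixed $\varepsilon>0$ and large $n$, the $(2-\varepsilon)\sqrt{n/\log_2 n}$ leading coefficients are not enough. The graph is also identified by $O(\sqrt n)$ leading coefficients cut to $O(\sqrt n)$ significant bits each, and this total of $O(n)$ bits is optimal up to a constant factor. A single value suffices as well: evaluation at a primitive cube root of unity gives a bijection between the connected threshold graphs and the primitive ideals of the Eisenstein integers.
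\keywords{Threshold Graphs, Characteristic Polynomial, Reconstruction, Continued Fractions}
\end{abstract}

\section{Introduction}

Let $G$ be a graph with $n$ vertices and adjacency matrix $A$. We write its characteristic polynomial as $\chi(G,\lambda)=\det(\lambda I-A)=\sum_j\gamma_j\lambda^{n-j}$, with $\gamma_j=0$ for $j>n$, and call $\gamma_0,\dots,\gamma_{K-1}$ its $K$ leading coefficients. By Newton's identities, they carry the same information as the numbers of closed walks of lengths $1,\dots,K-1$. For threshold graphs, Jacobs et al.\ \cite{JTT} computed $\chi$ in time $O(n^2)$. F\"urer \cite{Furer} reached $O(n\log^2 n)$ by means of a product of $2\times2$ matrices. Later, Lazzarin et al.\ \cite{LMT} proved that non-isomorphic threshold graphs have different characteristic polynomials. Their proof divides out the trivial eigenvalues $0$ and $-1$ and then works upward from the low-order end of the remaining factor. See \cite{Survey} for a recent survey of the spectra of these graphs.

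F\"urer's product turns $n-1$ input bits into a list of long integers. How much of this output is needed to get the input back, and how fast can that be done? This question does not seem to have been asked. We show that at most $\sqrt{8n}+4$ leading coefficients are needed, and that the way back also takes time $O(n\log^2 n)$. At least $(2-o(1))\sqrt{n/\log_2 n}$ leading coefficients are necessary, so a gap of order $\sqrt{\log n}$ remains. The gap disappears when only $\lceil 26\sqrt n\,\rceil$ significant bits of each coefficient are given. Then $\Theta(\sqrt n)$ leading coefficients are necessary and sufficient. We also show that one value of $\chi$ identifies the graph.

In all reconstruction statements, $n$ is given and $G$ is known to be a threshold graph. The latter assumption is needed, as the star $K_{1,4}$ is cospectral with a $4$-cycle plus an isolated vertex. Time means the number of arithmetic operations and comparisons. As in \cite{Furer}, polynomials of degree $m$ are multiplied in time $O(m\log m)$ by FFT, and the same bound then holds for inverting a power series to precision $m$.

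We describe threshold graphs \cite{CH,HZ} in the notation of \cite{Furer}. A binary word $b=b_1\dots b_{n-1}$ defines the graph $G_b$ on $\{1,\dots,n\}$ in which $i<j$ are adjacent exactly when $b_i=1$. Every threshold graph is isomorphic to exactly one $G_b$, and $G_b$ is connected iff $b$ is empty or starts with $1$. We write $\nu(b)$ for the number of ones in $b$.

Our problem has a well known linear relative, the recovery of a binary word from its moments $\sum_i i^jb_i$. There, $O(\sqrt n)$ moments suffice by a theorem of Borwein et al.\ \cite{BEK}, and counting shows that $\Omega(\sqrt{n/\log n})$ are needed. In our case the data come from a noncommutative product, so we cannot pass to the difference of two words. Furthermore, $\gamma_1$ is always $0$, and even finding $\nu(b)$ takes some work.

Section~2 brings the matrix product into a normal form and treats a single value. Section~3 proves an inequality between two continued fractions, on which the algorithm of Section~4 is based. Section~5 contains the lower bound and the result on limited precision. We end with open problems.

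\section{A Single Value of the Characteristic Polynomial}

Let $D_j$ be the $j$th leading principal minor of $\lambda I-A$ for the graph $G_b$. The recurrence of \cite[Theorem 1]{Furer}, with diagonal entries $\lambda$ and off-diagonal entries $-b_j$, says that $D_0=1$, $D_1=\lambda$, and
\[
\begin{pmatrix}D_{j+1}\\ D_j\end{pmatrix}=B_{b_j}\begin{pmatrix}D_j\\ D_{j-1}\end{pmatrix},
\quad\text{where}\quad
B_\beta=\begin{pmatrix}2(\lambda+\beta)&\;-(\lambda+\beta)^2\\ 1&0\end{pmatrix}.
\]
Both $B_0$ and $B_1$ have a double eigenvalue, and we change to a basis in which both are triangular. Put $x=1/(\lambda(\lambda+1))$ and, for real $a$,
\[
T_1^a=\begin{pmatrix}1&\;a\\0&\;1\end{pmatrix},\qquad
T_0^a=\begin{pmatrix}1&\;0\\-ax&\;1\end{pmatrix},\qquad
S=\begin{pmatrix}-1&\;\lambda\\-1/(\lambda+1)&\;1\end{pmatrix}.
\]
Multiplying out shows that $B_\beta S=(\lambda+\beta)ST_\beta$ for $\beta\in\{0,1\}$. For a binary word $w=w_1\dots w_m$, define $p_w,q_w\in\mathbb Z[x]$ and $f_w$ by
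\[
\begin{pmatrix}p_w\\ q_w\end{pmatrix}=T_{w_m}\cdots T_{w_1}\begin{pmatrix}0\\1\end{pmatrix},
\qquad f_w=\frac{p_w}{q_w}.
\]
As $q_w(0)=1$, we may view $f_w$ as a power series in $x$. Matrices act on functions as M\"obius transformations, so that $T_1^a(f)=f+a$ and $T_0^a(f)=f/(1-axf)$.

The second column of $S$ is $(D_1,D_0)^T$. Hence $D_n=(\lambda q_b-p_b)\prod_{j}(\lambda+b_j)$, and division by $\lambda^n$ gives the following normal form.

\begin{theorem}\label{thm:form}
Let $u=1/\lambda$, so that $x=u^2/(1+u)$, and let $F_b=q_b(x)-u\,p_b(x)$. Then the polynomial $X_b(u)=\sum_j\gamma_ju^j$ of the graph $G_b$ satisfies
\[ X_b=(1+u)^{\nu(b)}F_b. \]
\qed
\end{theorem}

Let $N_j$ be the number of occurrences of the alternating word $1010\dots$ of length $j$ as a subsequence of $b$. Expanding the matrix product yields
\begin{equation}\label{eq:N}
q_b=\sum_i N_{2i}(-x)^i,\qquad p_b=\sum_i N_{2i+1}(-x)^i .
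\end{equation}
In this expanded form, Theorem~\ref{thm:form} is essentially the formula of \cite[Theorem 5]{LMT}.

Now let $\lambda=\omega=e^{2\pi i/3}$. Then $x=-1$, and $T_1$ and $T_0$ map $(p,q)$ to $(p+q,q)$ and $(p,p+q)$. These are the two moves of the Calkin--Wilf tree \cite{CW}. The empty word gives the pair $(0,1)$, and the word $1$ gives $(1,1)$. By the subtractive Euclidean algorithm, every pair of coprime positive integers arises from exactly one word starting with $1$.

In the principal ideal domain $\mathbb Z[\omega]$, both $\omega$ and $1+\omega=-1/\omega$ are units. Thus $\chi(G_b,\omega)$ is a unit times $q_b(-1)+(1+\omega)p_b(-1)$. Every nonzero ideal has exactly one generator with argument in $[0,\pi/3)$, that is, of the form $q+(1+\omega)p$ with $q\geq1$ and $p\geq0$. The ideal is called primitive if no integer greater than $1$ divides it, which means that $\gcd(p,q)=1$. We have proved the following.

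\begin{theorem}\label{thm:value}
The map $G\mapsto\chi(G,\omega)\,\mathbb Z[\omega]$ is a bijection from the isomorphism classes of connected threshold graphs to the primitive ideals of $\mathbb Z[\omega]$. \qed
\end{theorem}

For example, $K_3$ and the path on three vertices give the two ideals of norm $7$.

\begin{corollary}\label{cor:value}
A threshold graph $G_b$ with $n$ vertices can be computed in time $O(n)$ from $n$ and either $\chi(G_b,\omega)$ or $f_b(-1)$.
\end{corollary}
\begin{proof}
Trying the six units, we get $f=f_b(-1)$ from $\chi(G_b,\omega)$. If $f\geq1$, the last letter of $b$ is $\beta=1$. If $0<f<1$, it is $\beta=0$. In both cases we continue with $T_\beta^{-1}(f)$. If $f=0$, all remaining letters are $0$. \qed
\end{proof}

\section{Two Continued Fractions of a Threshold Graph}

The leading coefficients describe the polynomial near $x=0$, far from the point $x=-1$ used above. We therefore look for a way to read the last letter of $b$ from the first few terms of the power series $f_b$.

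A \emph{ladder} of length $r\geq1$ with real weights $a_1,\dots,a_r>0$ is a function
\[ f=T_{r\bmod 2}^{a_r}\cdots T_1^{a_3}\,T_0^{a_2}\,T_1^{a_1}(0). \]
If $w=0^{a_0}1^{a_1}0^{a_2}\cdots$ with $a_0\geq 0$ and $a_1,\dots,a_r\geq1$, then $f_w$ is the ladder with weights $a_1,\dots,a_r$, and we write $r(w)=r$. If $w$ contains no $1$, then $f_w=0$ and $r(w)=0$.

A \emph{Stieltjes fraction} \cite{Stieltjes} with coefficients $c_1,\dots,c_r>0$ is defined by $[\;]=0$ and
\[ [c_1,\dots,c_r]=\frac1{c_1-x\,[c_2,\dots,c_r]}. \]
Its coefficients can be read from its power series $f$. If $f(0)=0$, the fraction is empty. Otherwise $c_1=1/f(0)$, and we continue with $(c_1-1/f)/x$. Thus $f\bmod x^k$ yields $c_1,\dots,c_k$ if $r\geq k$, and it yields $r$ and the whole fraction if $r<k$.

The two notions are the two canonical forms of Cauer \cite{Cauer} in network theory. To relate them, put $\hat f(t)=tf(-t^2)$ and
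\[
E_1(z)=\begin{pmatrix}1&\;z\\0&\;1\end{pmatrix},\qquad E_0(z)=\begin{pmatrix}1&\;0\\z&\;1\end{pmatrix}.
\]
Applying $T_\beta^a$ to $f$ amounts to applying $E_\beta(at)$ to $\hat f$. Write $\langle z_1,\dots,z_r\rangle$ for $z_1+1/(z_2+\dots+1/z_r)$. For a ladder, $\langle a_rt,\dots,a_1t\rangle$ equals $\hat f$ if $r$ is odd, and $1/\hat f$ if $r$ is even. For a Stieltjes fraction, $1/\hat f=\langle c_1/t,\dots,c_r/t\rangle$.

We use the Routh--Hurwitz criterion in the following form \cite{Wall}. Let $g$ be a real polynomial of degree $r\geq1$, let $g_+$ consist of its terms whose degree has the parity of $r$, and let $g_-=g-g_+$. Then $g$ is stable (all its zeros have negative real part) iff $g_+/g_-=\langle\alpha_1t,\dots,\alpha_rt\rangle$ with all $\alpha_j>0$. By the usual recurrence for numerators and denominators, each such fraction comes from a polynomial $g$ of degree $r$, unique up to a scalar, and $\alpha_1\cdots\alpha_r$ is the leading coefficient of $g$ divided by $g(0)$.

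Hence $f$ is a ladder of length $r$ iff $\hat f$ is the odd part of a stable polynomial $g$ of degree $r$ divided by its even part. The map $g\mapsto t^rg(1/t)$ is an involution on these polynomials and exchanges the leading and constant coefficients. Applying the criterion to $t^rg(1/t)$ gives the following classical fact.

\begin{lemma}\label{lem:cauer}
The ladders of length $r$ are exactly the Stieltjes fractions with $r$ coefficients. The two representations of a function satisfy $a_1\cdots a_r\,c_1\cdots c_r=1$. \qed
\end{lemma}

In particular, an initial part of the Stieltjes fraction of a ladder is again a ladder. Its weights need not be integers, but we can bound their sum.

\begin{lemma}\label{lem:weight}
For $c_1,c_2,\ldots>0$, the sum of the weights of the ladder $[c_1,\dots,c_r]$ is a nondecreasing function of $r$.
\end{lemma}
\begin{proof}
Let $a_1,\dots,a_r$ be the weights, and write
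\[ W=T_{r\bmod2}^{a_r}\cdots T_1^{a_1}=\begin{pmatrix}*&\;p\\-xv&\;q\end{pmatrix}. \]
Then $q(0)=1$, $p(0)=a_1+a_3+\cdots$ and $v(0)=a_2+a_4+\cdots$. As $p(0)=1/c_1$ does not depend on $r$, only $v(0)$ has to be studied. The entries of all factors are polynomials in $-x$ with nonnegative coefficients, and the rightmost factor adds $a_1$ times the first column to the second. Hence $\deg v<\deg q$.

The convergents $P_j/Q_j=[c_1,\dots,c_j]$ are given by $P_0=0$, $P_1=1$, $Q_0=1$, $Q_1=c_1$ and $(P_j,Q_j)=c_j(P_{j-1},Q_{j-1})-x(P_{j-2},Q_{j-2})$. By induction,
\[ P_jQ_{j-1}-P_{j-1}Q_j=x^{j-1}\qquad\text{and}\qquad Q_j(0)=\kappa_j:=c_1\cdots c_j. \]
So $P_r$ and $Q_r$ are coprime. Since $\det W=1$, also $p$ and $q$ are coprime, and therefore $(P_r,Q_r)=\kappa_r(p,q)$. Modulo $q$, we now have $xvp\equiv1$ and $\kappa_rpQ_{r-1}\equiv x^{r-1}$, which imply $\kappa_rQ_{r-1}\equiv x^rv$. With $\phi_j=Q_{j-1}/Q_j$, this says that
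\[ \kappa_r^2\,\phi_r-x^rv/q \]
is a polynomial. Its degree is less than $r$, because $\deg Q_{r-1}<r$ and $\deg v<\deg q$. Thus $v(0)$ is the coefficient of $x^r$ in the power series $\kappa_r^2\phi_r$.

Finally, $\phi_1=1/c_1$, and for $r\geq2$,
\[ \phi_r=\frac1{c_r-x\phi_{r-1}}=\frac1{c_r}+\frac{x\phi_{r-1}}{c_r^2}+\frac{x^2\phi_{r-1}^2}{c_r^3}+\cdots . \]
All these series have nonnegative coefficients. The second term alone shows that the coefficient of $x^r$ in $\kappa_r^2\phi_r$ is at least that of $x^{r-1}$ in $\kappa_{r-1}^2\phi_{r-1}$. \qed
\end{proof}

Let $a_1',\dots,a_k'$ be the weights of $[c_1,\dots,c_k]$. By Lemma~\ref{lem:cauer} and the inequality of the arithmetic and geometric means, $(a'_1+\dots+a_k')(c_1+\dots+c_k)\geq k^2$. Together with Lemma~\ref{lem:weight}, this gives the inequality that is responsible for the square root in our bound.

\begin{theorem}\label{thm:ineq}
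If the ladder with weights $a_1,\dots,a_r$ equals $[c_1,\dots,c_r]$, then
\[ (a_1+\dots+a_r)(c_1+\dots+c_k)\geq k^2\qquad\text{for }1\leq k\leq r. \]
\qed
\end{theorem}

From now on, we fix
\[ h=\lfloor\sqrt{n/2}\rfloor+1\quad\text{and}\quad k=2h,\qquad\text{so that}\quad k^2>2n\quad\text{and}\quad 2k\leq\sqrt{8n}+4. \]
For a word $w$ with $f_w=[c_1,\dots,c_r]$ and $r\geq k$, define
\begin{gather*}
C_w=E_0(c_1/t)\,E_1(c_2/t)\cdots E_0(c_{k-1}/t)\,E_1(c_k/t),\\
s_1(w)=c_1+c_3+\dots+c_{k-1},\qquad s_0(w)=c_2+c_4+\dots+c_k .
\end{gather*}
Thus $s_\beta(w)$ is the sum of the parameters of the factors $E_{1-\beta}$, and
\begin{equation}\label{eq:C}
C_w=I+\frac1t\begin{pmatrix}0&s_0(w)\\ s_1(w)&0\end{pmatrix}+O(t^{-2}).
\end{equation}
We have $\hat f_w=C_w(\hat g)$ with $g=[c_{k+1},\dots,c_r]$. Conversely, suppose $\hat f_w=C(z)$, where $C$ is a product of this shape with positive parameters and $z$ is an odd power series in $t$. Reading off the first $k$ Stieltjes coefficients then shows that $C=C_w$.

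The next lemma recognizes the last letter of a word and removes it. It uses the matrices
\[
Y_1(\delta)=\begin{pmatrix}\delta&\;t\\0&\;1/\delta\end{pmatrix},\qquad
Y_0(\delta)=\begin{pmatrix}1/\delta&\;0\\t&\;\delta\end{pmatrix}.
\]

\begin{lemma}\label{lem:last}
Let $w=w'\beta$ be a word of length at most $n$ with last letter $\beta$ and $r(w)\geq k$. If $r(w')\geq k$, then $s_\beta(w)<1<s_{1-\beta}(w)$ and
\begin{equation}\label{eq:step}
C_{w'}=E_\beta(-t)\;C_w\;Y_\beta\!\left(\frac1{1-s_\beta(w)}\right).
\end{equation}
Otherwise, $r(w)=k$ and $s_0(w)=1$.
\end{lemma}
\begin{proof}
Let $r(w')\geq k$. For $c,\delta>0$ and $c'=1/\delta-1/(\delta+c)$, one checks that
\begin{align*}
Y_\beta(\delta)\,E_\beta(c/t)&=E_\beta(\delta^2c/t)\,Y_\beta(\delta),\\
Y_\beta(\delta)\,E_{1-\beta}(c/t)&=E_{1-\beta}(c'/t)\,Y_\beta(\delta+c).
\end{align*}
With these rules, we move $E_\beta(t)=Y_\beta(1)$ through the $k$ factors of $C_{w'}$. The result is $E_\beta(t)C_{w'}=C\,Y_\beta(\delta)$, where $C$ is a product of the same shape with positive parameters and $\delta=1+s_\beta(w')$. The parameters of the factors $E_{1-\beta}$ of $C$ form a telescoping sum with value $1-1/\delta$.

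Write $\hat f_{w'}=C_{w'}(z)$ with an odd power series $z$. Then $\hat f_w=C(Y_\beta(\delta)(z))$. Both $Y_1(\delta)(z)=\delta^2z+\delta t$ and $Y_0(\delta)(z)=z/(\delta^2+\delta tz)$ are odd power series, so $C=C_w$. This proves $s_\beta(w)=1-1/\delta<1$ and (\ref{eq:step}). By Theorem~\ref{thm:ineq}, $s_0(w)+s_1(w)\geq k^2/n>2$. Hence $s_{1-\beta}(w)>1$.

If $r(w')<k$, then $r(w)=k$ and the last run of $w$ has length $a_k=1$. As $k$ is even, $\hat f_w=1/\langle t,a_{k-1}t,\dots,a_1t\rangle\sim1/t$ for $t\to\infty$. On the other hand, $\hat f_w=C_w(0)\sim s_0(w)/t$ by (\ref{eq:C}). \qed
\end{proof}

\section{Reconstruction of a Threshold Graph from the Leading Coefficients}

We are given $\gamma_0,\dots,\gamma_{2k-1}$, that is, $X_b\bmod u^{2k}$. Before we can use Lemma~\ref{lem:last}, we have to find the exponent $\nu(b)$ in Theorem~\ref{thm:form}.

The series $x^i$ and $ux^i$ have orders $2i$ and $2i+1$ in $u$. Hence every power series in $u$ has a unique representation $q(x)-up(x)$, and its residue modulo $u^{2k}$ determines $p$ and $q$ modulo $x^k$. From $u^2=x+ux$, we get
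\[ (1+u)(q-up)=(q-xp)-u\,\bigl(p-(q-xp)\bigr). \]
So multiplication by $1+u$ acts on $(p,q)^T$ as the matrix $R=T_1^{-1}T_0$. For every integer $d$, we can therefore decompose $(1+u)^{-d}X_b$ and obtain
\begin{equation}\label{eq:guess}
R^{\nu(b)-d}(f_b)\bmod x^k .
\end{equation}
We need a test that tells whether the guess $d$ is too large.

For a real power series $f=\sum_j\mu_jx^j$, let
\[ H_f(x,y)=\frac{f(x)-f(y)}{x-y}=\sum_{i,j\geq0}\mu_{i+j+1}\,x^iy^j. \]
Call $f$ \emph{admissible} if the Hankel matrix $(\mu_{i+j+1})_{0\leq i,j<h}$ is positive semidefinite. This depends only on $f\bmod x^k$. It means that $(\Lambda\otimes\Lambda)H_f\geq0$ for every linear functional $\Lambda$ on $\mathbb R[[x]]/(x^h)$. Multiplying $H_f$ by $g(x)g(y)$ with $g(0)\neq0$ replaces the matrix by a congruent one, and so does not affect this condition.

Direct calculation gives
\begin{equation}\label{eq:HT}
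H_{T_1^a(f)}=H_f,\qquad H_{T_0^a(f)}=\frac{H_f+af(x)f(y)}{(1-axf(x))(1-ayf(y))},
\end{equation}
and, whenever $f=1/(c-xg)$ with a constant $c\neq0$,
\begin{equation}\label{eq:HS}
H_f=f(x)f(y)\,H_{xg},\qquad H_{xf}=f(x)f(y)\,(c+xyH_g).
\end{equation}

\begin{lemma}\label{lem:nu}
Let $b$ be a word of length $n-1$, and let $j$ be an integer. Then $R^j(f_b)$ is admissible iff $j\geq0$.
\end{lemma}
\begin{proof}
By (\ref{eq:HT}), the maps $T_0$, $T_1$ and $T_1^{-1}$ preserve admissibility, and so does $R$. As $0$ is admissible, $R^j(f_b)$ is admissible for $j\geq0$. For negative $j$, it is enough to show that $R^{-1}(f_b)$ is not admissible. This function is $T_0^{-1}(f)$, where $f=f_{b1}$ belongs to the word $b$ followed by $1$. By (\ref{eq:HT}), we need a functional $\Lambda$ with
\[ (\Lambda\otimes\Lambda)H_f<\Lambda(f)^2. \]

We have $f=[c_1,\dots,c_r]$, where $r=2\ell+1$ is odd. Let $\pi_m=\prod_{i\leq m}[c_i,\dots,c_r]$ and $e_i=(-x)^{i-1}\pi_{2i}$. The series $e_i$ has order exactly $i-1$. Iterating (\ref{eq:HS}), and iterating the identity $\pi_{2i-1}=c_{2i}\pi_{2i}-x\pi_{2i+1}$, we find
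\[
H_f=\sum_{i=1}^{\ell}c_{2i}\,e_i(x)e_i(y),\qquad
f=\sum_{i=1}^{\ell}c_{2i}\,e_i+(-x)^\ell\pi_r .
\]
If $\ell<h$, choose $\Lambda$ to vanish on $e_1,\dots,e_\ell$ and to be $1$ on $(-x)^\ell\pi_r$. Then $(\Lambda\otimes\Lambda)H_f=0$ and $\Lambda(f)=1$. If $\ell\geq h$, choose $\Lambda(e_i)=1$ for $i\leq h$. Then $(\Lambda\otimes\Lambda)H_f=\Lambda(f)=s_0(b1)$. The word $b1$ has length $n$ and $r(b1)>k$, so $s_0(b1)>1$ by Lemma~\ref{lem:last}. \qed
\end{proof}

The reconstruction now has three phases.
\begin{enumerate}
\item Find the largest $d\in\{0,\dots,n-1\}$ for which (\ref{eq:guess}) is admissible. By Lemma~\ref{lem:nu}, this is $\nu(b)$, and we have obtained $f_b\bmod x^k$.
\item Read off the Stieltjes coefficients. If $r(b)<k$, we know $f_b$, and we finish by Corollary~\ref{cor:value}. Otherwise, form $C_b$.
\item Start with $w=b$. While $s_0(w)\neq1$, the last letter $\beta$ of $w$ is the one with $s_\beta(w)<1$. Output it and remove it by (\ref{eq:step}). When $s_0(w)=1$, we have $r(w)=k$ and thus $\hat f_w=C_w(0)$. Setting $t=1$ gives $f_w(-1)$, and Corollary~\ref{cor:value} yields the remaining prefix $w$.
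\end{enumerate}
The third phase is correct by Lemma~\ref{lem:last}. Note that it always keeps $k$ Stieltjes coefficients, no matter how many letters have been removed. This proves our main result.

\begin{theorem}\label{thm:main}
Among the threshold graphs with $n$ vertices, every graph is determined by the $4\lfloor\sqrt{n/2}\rfloor+4\leq\sqrt{8n}+4$ leading coefficients of its characteristic polynomial. \qed
\end{theorem}

Done letter by letter, the third phase takes time $O(nk)=O(n^{3/2})$. We speed it up with the divide-and-conquer scheme known from fast gcd computations \cite{Schonhage,BY}.

\begin{corollary}\label{cor:time}
A threshold graph with $n$ vertices can be computed from $n$ and these coefficients in time $O(n\log^2n)$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:nu}, the first phase can use binary search, with $O(\log n)$ guesses. For each guess, we obtain (\ref{eq:guess}) in time $O(k^2)$ by solving a triangular system and dividing two power series.

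To test $f=\sum_j\mu_jx^j$ for admissibility, look at $\mu_1$. If $\mu_1<0$, we reject. In a positive semidefinite matrix, a zero on the diagonal forces a zero row. For a Hankel matrix with $\mu_1=0$, this propagates through all rows but the last. In that case, we accept iff $\mu_1=\dots=\mu_{2h-2}=0$ and $\mu_{2h-1}\geq0$. If $\mu_1>0$, write $(f-\mu_0)/x=1/(c-xg)$ with $c=1/\mu_1$. The second identity of (\ref{eq:HS}) reduces the test of size $h$ for $f$ to the test of size $h-1$ for $g$. So one test needs at most $h$ inversions of power series, and takes time $O(k^2\log k)=O(n\log n)$. The same bound holds for the second phase.

For the third phase, put $\sigma=1/t$. The current matrix $C$ is a polynomial in $\sigma$. A step applies (\ref{eq:step}) if $s_0\neq1$, and does nothing if $s_0=1$. It multiplies $C$ on both sides by matrices of degree at most $1$ in $t$. By (\ref{eq:C}), these matrices and the output letter depend only on $C\bmod\sigma^2$.

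Let $j$ be a power of $2$. From $C\bmod\sigma^{2j}$, we compute the output of the next $j$ steps, together with matrices $M_1,M_2$ of degree at most $j$ in $t$ such that these steps turn $C$ into $M_1CM_2$. For $j=1$, this takes constant time. For $j>1$, a recursive call on $C\bmod\sigma^j$ handles the first $j/2$ steps. Its two matrices together lower exponents of $\sigma$ by at most $j$. Hence $C\bmod\sigma^{2j}$ gives us the new matrix modulo $\sigma^j$, which is enough for a second recursive call. We then multiply the matrices of the two calls. The work outside the recursive calls is $O(j\log j)$, so the total is $O(j\log^2j)$.

Taking $n\leq j<2n$, we reach the prefix $w$ with $s_0(w)=1$. One exact product $M_1C_bM_2$ gives $C_w$, and the rest takes linear time. \qed
\end{proof}

By (\ref{eq:N}), the numbers $N_1,\dots,N_{2k-1}$ determine $f_b\bmod x^k$. So the last two phases also recover a binary word of length $n-1$ from a fixed list of $O(\sqrt n)$ subsequence counts. For comparison, the strategy of Richomme and Rosenfeld \cite{RR} uses $O(\sqrt{n\log n})$ counts, chosen adaptively.

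\section{Bounds in the Bit Model}

By Theorem~\ref{thm:form} and (\ref{eq:N}), we have $X_b=\sum_j\pm N_ju^j(1+u)^{\nu(b)-\lfloor j/2\rfloor}$. Here $N_j\leq\binom nj$, and $N_j=0$ whenever the exponent of $1+u$ is negative. Comparing with $(1+u)^n(1+u)^n$, we get
\begin{equation}\label{eq:size}
|\gamma_j|\leq\binom{2n}j .
\end{equation}
In particular, the coefficients have only $O(n)$ bits. (The arXiv version of \cite{Furer} states that $\Theta(n\log n)$ bits can be needed, referring to $K_n$ and the number of derangements. That number is the permanent of $A$; the determinant has absolute value $n-1$.)

By (\ref{eq:size}), the binary logarithm of the number of possible tuples $(\gamma_0,\dots,\gamma_{K-1})$ is at most
\[ \sum_{j=1}^{K-1}\Bigl(2+j\log_2\frac{2en}j\Bigr)\leq\frac{K^2}2\log_2\frac nK+O(K^2) \]
for $K\leq n$. For $K=\lfloor(2-\varepsilon)\sqrt{n/\log_2n}\rfloor$, this is $((1-\varepsilon/2)^2+o(1))\,n$. Each tuple identifies at most one of the $2^{n-1}$ graphs, so Theorem~\ref{thm:main} is close to optimal.

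\begin{theorem}\label{thm:lower}
Fix $0<\varepsilon<2$. For large $n$, all but a fraction $2^{-\Omega(n)}$ of the threshold graphs with $n$ vertices share their $\lfloor(2-\varepsilon)\sqrt{n/\log_2n}\rfloor$ leading coefficients with another such graph. \qed
\end{theorem}

The same estimate bounds the input of Corollary~\ref{cor:time} by $O(n\log n)$ bits. To get down to $O(n)$ bits, we show that the polynomials of different graphs cannot be too close. The plan is that of \cite{BEK} for polynomials with bounded coefficients: a bounded analytic function that is not small at one point cannot be extremely small on a given curve. The main task is to find a suitable bounded function.

\begin{lemma}\label{lem:apart}
For distinct words $b,b'$ of length $n-1$, there is a complex $u$ with $|u|\leq1/\sqrt n$ and $|X_b(u)-X_{b'}(u)|>2^{-19\sqrt n}$.
\end{lemma}
\begin{proof}
Let $\lambda$ range over the open upper half-plane $\mathbb H$, and let $y=\lambda+\frac12$. For a word $w$, put $z=yxf_w$ and
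\[ \Psi_w(\lambda)=\frac{1-f_w/\lambda}{1+f_w/(\lambda+1)} . \]
Appending $1$ to $w$ adds $yx=\frac12(\frac1\lambda+\frac1{\lambda+1})$ to $z$. Appending $0$ adds $-1/y$ to $1/z$. Hence $\operatorname{Im}z<0$ as soon as $w$ contains a $1$. Then $\zeta=1/z-1/(2y)$ lies in $\mathbb H$, and so does $\Psi_w=(\zeta-1)/(\zeta+1)$. If $w$ contains no $1$, then $\Psi_w=1$. In both cases, the principal logarithm of $\Psi_w$ is analytic on $\mathbb H$, with imaginary part in $[0,\pi)$.

Let $d=\nu(b)-\nu(b')$. If $d\neq0$, put $w=b$ and $w'=b'$. If $d=0$, obtain $w$ and $w'$ from $b$ and $b'$ by deleting their longest common suffix. Define
\[
Z=\log\Psi_w-\log\Psi_{w'}+2d\log(1+1/\lambda),\qquad
\Phi=\tanh\frac Z{8(1+|d|)} .
\]
We have $|\operatorname{Im}Z|\leq2\pi(1+|d|)$, so the argument of $\tanh$ has imaginary part in $[-\pi/4,\pi/4]$. Thus $\Phi$ is analytic on $\mathbb H$, and $|\Phi|\leq1$.

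Consider first the point $\lambda_0=(-1+i)/2$. There, $x=-2$, $1+1/\lambda_0=-i$, $f_w\geq0$, and
\[ \log\Psi_w=2i\arctan\frac{f_w}{1+f_w}\in i\,[0,\pi/2). \]
So $Z(\lambda_0)$ is purely imaginary. If $d\neq0$, then $|Z(\lambda_0)|\geq\pi|d|-\pi/2$. If $d=0$, one of the two words ends in $1$ and has $f\geq1$, while the other ends in $0$ and has $f<\frac12$. Then $|Z(\lambda_0)|\geq2(\arctan\frac12-\arctan\frac13)>\frac14$. In both cases $|Z(\lambda_0)|\geq(1+|d|)/4$, and therefore
\begin{equation}\label{eq:big}
|\Phi(\lambda_0)|\geq1/32 .
\end{equation}

Next consider the ray $\lambda=-\frac12+i\tau$ with $\tau\geq\sqrt n$, on which $|u|\leq1/\sqrt n$. Assume, for a contradiction, that $|X_b-X_{b'}|\leq2^{-19\sqrt n}$ on the whole ray. Here $\lambda+1=-\bar\lambda$, which gives $|1+u|=1$ and $x=-|u|^2$. Hence $p_w\geq0$ and $q_w\geq1$. As $\operatorname{Re}u<0$, we get $\operatorname{Re}F_w\geq1$. Moreover $\Psi_w=F_w/\overline{F_w}$, and the same holds for $w'$. It follows that $Z=2i\theta$, where $\theta$ is the continuous argument of
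\[ \rho=(1+u)^dF_w/F_{w'} \]
that tends to $0$ for $\tau\to\infty$.

If $d\neq0$, then $|\rho-1|\leq|X_b-X_{b'}|$. If $d=0$, start with $\Delta=F_b-F_{b'}$, whose absolute value is $|X_b-X_{b'}|$. It has the form $q-up$ with real $p$ and $q$. Since $|\sin\arg u|\geq\frac12$, both $|q|$ and $|up|$ are at most $2|\Delta|$. Deleting a common last letter turns $\Delta$ into $\Delta+uq$ or $\Delta+xp$, which has the same form. Each deletion thus multiplies $|\Delta|$ by at most $1+2/\sqrt n$. In both cases,
\[ |\rho-1|\leq e^{2\sqrt n}\,2^{-19\sqrt n}\leq2^{-16\sqrt n}. \]
By continuity, $\theta$ is the principal argument of $\rho$, so $|\theta|\leq2|\rho-1|$. We conclude that $|\Phi|\leq\tan(|\theta|/4)\leq2^{-16\sqrt n}$ on the ray.

The function $\xi\mapsto-\frac12+i\sqrt n\sin\xi$ maps the strip $0<\operatorname{Re}\xi\leq\pi/2$ into $\mathbb H$, and its right edge onto the ray. It takes the value $\lambda_0$ at a real point $\xi_0\geq1/(2\sqrt n)$. Hadamard's three-lines theorem gives
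\[ |\Phi(\lambda_0)|\leq\bigl(2^{-16\sqrt n}\bigr)^{2\xi_0/\pi}\leq2^{-16/\pi}<1/32, \]
contradicting (\ref{eq:big}). \qed
\end{proof}

Say that two integers \emph{agree to $K$ significant bits} if they have the same sign, the same binary length, and the same first $K$ binary digits (all digits, if there are fewer). Let $K=\lceil26\sqrt n\,\rceil$, and suppose that the coefficients $\gamma_j$ of $G_b$ and $\gamma_j'$ of $G_{b'}$ agree in this sense for all $j<K$. By (\ref{eq:size}), $|\gamma_j-\gamma_j'|$ is at most $2^{1-K}\binom{2n}j$ for $j<K$, and at most $2\binom{2n}j$ for $j\geq K$. For $|u|\leq1/\sqrt n$, this implies
\[
|X_b(u)-X_{b'}(u)|\leq2^{1-K}\sum_j\binom{2n}j(2|u|)^j\leq2^{1-K}e^{4\sqrt n}\leq2^{-19\sqrt n}.
\]
Now Lemma~\ref{lem:apart} shows that $b=b'$.

\begin{theorem}\label{thm:bits}
Let $K=\lceil26\sqrt n\,\rceil$. Two threshold graphs with $n$ vertices are isomorphic if their $K$ leading coefficients agree to $K$ significant bits. \qed
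\end{theorem}

By (\ref{eq:size}), a coefficient at this precision is described by $K+O(\log n)$ bits. Theorem~\ref{thm:bits} therefore uses $O(n)$ bits, while $n-1$ bits are necessary to distinguish $2^{n-1}$ graphs.

\begin{corollary}
At a precision of $\lceil26\sqrt n\,\rceil$ significant bits, the number of leading coefficients needed to distinguish all threshold graphs with $n$ vertices is $\Theta(\sqrt n)$. \qed
\end{corollary}

\section{Open Problems}

For exact coefficients, Theorems~\ref{thm:main} and~\ref{thm:lower} leave a factor of order $\sqrt{\log n}$, and we do not know which bound is closer to the truth. Corollary~\ref{cor:time} counts arithmetic operations, and Theorem~\ref{thm:bits} only asserts uniqueness. It would be good to have an algorithm that recovers the graph from the $O(n)$ bits of Theorem~\ref{thm:bits} with an almost linear number of bit operations. Finally, our lower bound concerns only the leading coefficients, which are short. Could a polylogarithmic number of coefficients, taken from well chosen positions, identify every threshold graph with $n$ vertices?

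\end{document}
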